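\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Ser}{\operatorname{Ser}}
\newcommand{\Par}{\operatorname{Par}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Computational Barriers to Detecting\\ a Path of Correlations in a Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An autoregressive process with correlation $\psi$ is hidden in white noise along an unknown self-avoiding path with $k$ nodes, in a known network with $n$ nodes. Assuming that one-way functions secure against polynomial-size circuits exist, we show that efficient tests can fall far short of the minimax threshold. For every $\psi_0<1$ and small $\eps>0$, we construct undirected networks in which, for $k^{-1/3+\eps}\le\psi\le\psi_0$, the minimax risk tends to zero and yet no polynomial-size test is asymptotically better than guessing. We also construct networks of maximum degree five in which the same happens for $n^{-c}\le\psi\le n^{-\eps}$, where $c>0$ is an absolute constant. The second result also holds for a path of elevated means.
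\end{abstract}

\section{Introduction}\label{sec:intro}

An intruder who moves through a computer network leaves a weak trace along a path, and one would like to decide from noisy measurements at the nodes whether such a path is present. \citet{maze} studied this problem when the trace is a shift in mean. \citet{ALV} studied it when the trace is a correlation between consecutive nodes. They proved a minimax lower bound for general networks and proposed a scan test, and on lattices of dimension at least three both bounds are of constant order. They also observed that computing their statistic is a prize-collecting problem for which no polynomial-time algorithm is known, and they suggested a substitute.

This raises the question of whether, in a general network, a detectable path can be detected efficiently. The NP-hardness of a scan statistic does not answer it. The data are random, the network can be preprocessed, and a good test need not optimize anything. Indeed, scans have been replaced successfully by polynomial statistics in the planar lattice \citep{CZ} and, for clusters, by percolation methods \citep{AG} and by spectral or convex relaxations \citep{SRS,QS}. The known computational barriers for Gaussian detection concern structures planted in a matrix, and typically rest on the conjectured hardness of a specific planted problem or on a restricted class of algorithms; see \citet{BR}, \citet{MW} and the recent work of \citet{CPR}. We know of no such barrier for a path observed at the nodes of a given network, in either model.

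We show that the answer is negative if one-way functions exist. The class of anomalies is simply the set of all self-avoiding paths with $k$ nodes in an undirected network, and the test may use unlimited preprocessing. Our first networks have large degrees. In them a polynomially small correlation can be detected, while efficient tests miss a correlation of $0.99$. Our second networks have maximum degree five. They show that, even with bounded degree, efficient tests cannot come within any fixed power of the minimax threshold, for correlations or for means. Both families are built for the purpose, and we make no claim about lattices.

The idea is to force every path with $k$ nodes to evaluate a pseudorandom generator, and to use a set of edges named by its output. There are few seeds, so an exhaustive scan over them succeeds. To an efficient test the edges look truly random, and truly random edges cannot be detected. The main difficulty is that the part of the path that performs the computation is anomalous too, and must be hidden as well.

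Cryptographic assumptions have been used to separate statistical from computational performance in learning theory \citep{DGR,DNV}. We also borrow the textbook reduction from satisfiability to Hamiltonian paths \citep{Sipser}, the tree of seeds of \citet{GGM}, the diamond lattices used for polymers by \citet{DG}, the masking of circuits by secret sharing \citep{ISW}, and the reduction from noisy observations to random probes of \citet{DDF}.

Section~\ref{sec:general} formulates the problem and states the result for general networks. Section~\ref{sec:bounded} treats networks of bounded degree. The proofs are in Section~\ref{sec:proofs}.

\section{Setting and general results}\label{sec:general}

\subsection{Formulation of the problem}

Let $\cG$ be an undirected graph with $n$ nodes, and let $\cC$ be the class of all self-avoiding paths in $\cG$ with $k$ nodes. We observe a variable $X_v$ at each node $v$. Under the null distribution $\P_0$ these variables are independent and standard normal. Under $\P_{S,\psi}$, where $S=(s_1,\dots,s_k)\in\cC$ and $0\le\psi<1$, the vector $X$ is centered Gaussian with unit variances, $\E[X_{s_i}X_{s_j}]=\psi^{|i-j|}$, and all other correlations are zero. The risk of a test $f$ and the minimax risk are
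\[
R_{\cC,\psi}(f)=\P_0\{f(X)=1\}+\max_{S\in\cC}\P_{S,\psi}\{f(X)=0\},
\qquad
R^*_{\cC,\psi}=\inf_f R_{\cC,\psi}(f).
\]
Guessing has risk $1$. In the \emph{detection-of-means} model the notation is the same, but under $\P_{S,\psi}$ the variables are independent and normal with unit variance, with mean $\psi$ on $S$ and mean $0$ elsewhere.

We consider sequences of networks with $n\to\infty$, along which $k$ and $\psi$ may vary. A sequence of tests is \emph{efficient} if it is computed by Boolean circuits of size polynomial in $n$, whose input is an encoding of each $X_v$ by polynomially many bits. The circuits may be randomized, and may depend on $\cG$, $k$ and $\psi$ in an arbitrary way. This covers every polynomial-time algorithm, even after unlimited preprocessing. We say that \emph{efficient tests are powerless} if every efficient sequence of tests satisfies $\liminf R_{\cC,\psi}(f)\ge1$.

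Our assumption is the following.

\medskip\noindent
{\bf Assumption A.} There is a function computable in polynomial time that no polynomial-size family of circuits inverts, on a uniformly random input, with non-negligible probability.

\medskip
By \citet{HILL}, this is equivalent to the existence of a \emph{pseudorandom generator}. This is a polynomial-time map $G:\{0,1\}^\lambda\to\{0,1\}^{\lambda+1}$, defined for every $\lambda$, such that every polynomial-size family of circuits has advantage $\lambda^{-\omega(1)}$ in distinguishing $G(\sigma)$, with $\sigma$ uniform, from a uniform string. One statement below uses the standard subexponential strengthening.

\medskip\noindent
{\bf Assumption B.} There are a pseudorandom generator and $\delta\in(0,1)$ such that, for large $\lambda$, circuits of size $2^{\lambda^\delta}$ have advantage at most $2^{-\lambda^\delta}$.

\subsection{A computational lower bound}

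\begin{thm}\label{thm:general}
Suppose that Assumption A holds, and fix $\psi_0\in(0,1)$ and $\eps\in(0,1/3)$. There is a sequence of networks and lengths $k\to\infty$, constructible in polynomial time, with the following properties.
\begin{itemize}
\item[(i)] If $k^{-1/3+\eps}\le\psi\le\psi_0$, then $R^*_{\cC,\psi}\to0$.
\item[(ii)] If $0\le\psi\le\psi_0$, then efficient tests are powerless.
\end{itemize}
The number of nodes is polynomial in $k$, and the test in (i) does not depend on $\psi$.
\end{thm}

For comparison, a path whose location is known can be detected only if $\psi\gg k^{-1/2}$.

\begin{rem}
The proof uses a feature of the correlation model. Knowing that a node lies on the path does not help a test, unless the test can also guess a nearby node of the path. So the path may pass unseen through many prescribed nodes of large degree. With a shift in mean, the sum over those nodes would reveal it.
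\end{rem}

\begin{rem}
The prior behind (ii) can be sampled in polynomial time. For lower bounds of this type Assumption A is the natural one, since \citet{Goldreich} showed that efficiently samplable distributions that are statistically far apart but computationally indistinguishable yield a pseudorandom generator.
\end{rem}

\section{Special case: networks of bounded degree}\label{sec:bounded}

Theorem~\ref{thm:general} cannot hold with a degree bound $\Delta$ that is independent of $\psi_0$. A network of bounded degree has only polynomially many paths with $\lceil\log n\rceil$ nodes. If $k\ge\log n$, scanning over them as in \citet[Proposition 1]{ALV} gives an efficient test that succeeds once $\psi$ exceeds a constant depending on $\Delta$. Moreover, each prescribed node on the path now contributes a signal of order $\psi$ to the few edges around it. Nevertheless, a large gap remains.

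\begin{thm}\label{thm:bounded}
Let $c=1/220$. Suppose that Assumption A holds, and fix $\eps\in(0,c)$. There is a sequence of networks of maximum degree at most $5$ and lengths $k\to\infty$, constructible in polynomial time, such that the following holds in both the correlation model and the detection-of-means model.
\begin{itemize}
\item[(i)] If $n^{-c}\le\psi\le1/2$, then $R^*_{\cC,\psi}\to0$.
\item[(ii)] If $0\le\psi\le n^{-\eps}$, then efficient tests are powerless.
\end{itemize}
Under Assumption B there is such a sequence for which (ii) holds whenever $0\le\psi\le(\log n)^{-C}$, where $C$ depends only on the generator and on $\delta$.
\end{thm}

We have not optimized $c$. What matters is that it does not depend on $\eps$. Taking $\eps=c/A$ and $\psi=n^{-\eps}$ gives, for any $A>1$, networks in which the signal $\psi^A$ can be detected and the signal $\psi$ cannot be detected efficiently.

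\begin{rem}
The paths used to prove (ii) all have the same two endpoints. The theorem therefore also holds when the starting point is known.
\end{rem}

\begin{rem}
We do not know whether, in networks of bounded degree, efficient tests can be powerless at a constant $\psi$ for which the minimax risk tends to zero. The construction below does not reach that regime.
\end{rem}

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

The networks are indexed by the seed length $\lambda$. Limits are taken as $\lambda\to\infty$, and inequalities are claimed for large $\lambda$. Fix an integer $a$ such that $G$ has circuits of size $\lambda^a$ that can be constructed in polynomial time.

\medskip\noindent\emph{Pseudorandom strings.}
Start from a seed $\sigma\in\{0,1\}^\lambda$ and, following a fixed schedule, repeatedly apply $G$ to $\lambda$ available bits that have not yet served as input. A fixed list $y(\sigma)$ of distinct bits that never serve as input is called a \emph{derived string}. For example, iterating $G$ and setting one bit aside each time gives a derived string of any length $m$, computed by a circuit of size $m\lambda^a$.

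\begin{lem}\label{lem:reduction}
Let $y(\sigma)$ be derived with at most $n^{O(1)}$ applications of $G$. Suppose either that $n\le\lambda^{O(1)}$ and Assumption A holds, or that $\log n=o(\lambda^\delta)$ and Assumption B holds. Let $\Q_y$ be a distribution of $X$ for each string $y$ of the same length as $y(\sigma)$, and assume the following.
\begin{itemize}
\item[(a)] Uniformly in $\sigma$, the distribution $\Q_{y(\sigma)}$ is within $o(1)$ in total variation of a mixture of the $\P_{S,\psi}$, $S\in\cC$.
\item[(b)] The average of $\Q_y$ over all $y$ is within $o(1)$ of $\P_0$ in total variation.
\item[(c)] $\Q_y$ is the law of $F(y,\omega)$, where $\omega$ is random with a law not depending on $y$. For every fixed $\omega$, the encoding of $F(y,\omega)$ is computed from $y$ by a circuit of size $n^{O(1)}$, uniformly in $\omega$.
\end{itemize}
Then efficient tests are powerless.
\end{lem}

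\begin{proof}
Take $\sigma$ uniform, and replace the outputs of the applications of $G$ by fresh uniform bits, one at a time and in the order of the schedule. At each step the input of the application being replaced is uniform and is used nowhere else. So each step changes the acceptance probability of a circuit of size $n^{O(1)}$ by $n^{-\omega(1)}$, and such circuits have advantage $o(1)$ in distinguishing $y(\sigma)$ from a uniform string.

Let $f$ be efficient. Fix $\omega$ and the coins of $f$ so as to maximize the advantage of $f(F(\cdot,\omega))$, which is a circuit of size $n^{O(1)}$ by (c). This shows that the average of $\Q_{y(\sigma)}\{f=1\}$ over $\sigma$ and the average of $\Q_y\{f=1\}$ over $y$ differ by $o(1)$. By (a) and (b), some mixture of alternatives gives $\{f=1\}$ probability $\P_0\{f=1\}+o(1)$. Hence $R_{\cC,\psi}(f)\ge1-o(1)$.
\end{proof}

\noindent\emph{The exhaustive test.}
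The eigenvalues of the matrix $(\psi^{|i-j|})$ lie between $(1-\psi)/(1+\psi)$ and $(1+\psi)/(1-\psi)$, the extreme values of the spectral density. We use this here and in Section~\ref{sec:proof1}.

\begin{lem}\label{lem:scan}
For each $\sigma\in\{0,1\}^\lambda$, let $E_\sigma$ be a set of $K$ disjoint edges, where $\lambda=o(K)$. Suppose that every path in $\cC$ contains all the edges of some $E_\sigma$. Fix $\psi_0<1$. Then in either model there is a test, not depending on $\psi$, whose risk tends to zero whenever $\lambda/\sqrt K\le\psi\le\psi_0$.
\end{lem}

\begin{proof}
Let $W_\sigma=\sum_{uv\in E_\sigma}X_uX_v$ for correlations, and $W_\sigma=\sum_{uv\in E_\sigma}(X_u+X_v)$ for means. Reject when $\max_\sigma W_\sigma>4\sqrt{\lambda K}$. In both cases $\E_0e^{tW_\sigma}\le e^{Kt^2}$ for $0\le t\le1/2$. Taking $t=2\sqrt{\lambda/K}$ bounds the probability of type I error by $2^\lambda e^{-4\lambda}$.

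If $S$ contains $E_\sigma$, then $W_\sigma$ has mean at least $K\psi\ge\lambda\sqrt K$. For means its variance is $2K$. For correlations, write $W_\sigma=X^\top AX$ with $A$ symmetric, and let $\Gamma$ be the covariance matrix of $X$. The variance is $2\operatorname{Tr}(A\Gamma A\Gamma)\le K\|\Gamma\|^2=O(K)$. Chebyshev's inequality concludes the proof.
\end{proof}

\noindent\emph{The digraph of a formula.}
A \emph{formula} is a conjunction of clauses with at most three literals each. Any constraint on three bits can be written with at most eight clauses. We associate with a formula the following digraph, whose vertices we call \emph{sites} to distinguish them from the nodes of the network.

Each variable has a \emph{row}, which is a sequence of sites with arcs in both directions between consecutive ones. The row is divided into \emph{blocks} $(s,u,u',s')$, written from left to right, and consecutive blocks share an end site. If there are $m$ variables, there are \emph{junctions} $g_0,\dots,g_m$, with arcs from $g_{i-1}$ to both ends of the $i$th row and from both ends to $g_i$. Each clause has a site $z$, and each occurrence of a variable in the clause has its own block in the row of that variable. That block has two \emph{external} arcs: $u\to z\to u'$ for a positive literal, and $u'\to z\to u$ for a negative one. Each row also has a block without external arcs at either end.

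We allow a further kind of interior block, called a \emph{call block}. In it the arc $u\to u'$ is deleted, one external arc leaves $u$, and one external arc enters $u'$. The other ends of these two arcs are outside the row.

Given a satisfying assignment, the \emph{canonical traversal} goes from $g_0$ to $g_m$. It crosses the rows of true variables from left to right and the others from right to left. It visits each clause site by a detour from the block of the first true literal. Without call blocks, this is a Hamiltonian path. The site preceding any given site is determined by at most three fixed variables. The next lemma is a converse that uses only one row.

\begin{lem}\label{lem:row}
Let $A$ be a set of arcs such that every site of a given row has exactly one incoming and one outgoing arc in $A$, and $A$ contains no two opposite arcs of the row. Then the variable can be given a value with the following properties.
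\begin{itemize}
\item[(a)] Each block of the row has both or neither of its external arcs in $A$.
\item[(b)] If the block of a literal has both, then the literal is true.
\item[(c)] A call block has both if and only if the variable is true.
\end{itemize}
\end{lem}

\begin{proof}
Consider a block whose external arcs, if any, leave $u$ and enter $u'$. The other case is its mirror image.

Suppose that $u'\to u$ is not in $A$. Then $s\to u$ and $u'\to s'$ are in $A$, so their opposites are not. Either $u\to u'$ is in $A$ and neither external arc is, or both external arcs are. We say that the block points right.

Suppose that $u'\to u$ is in $A$. Then $s\to u$, $u\to u'$ and $u'\to s'$ are not. We claim that $u\to s$ and $s'\to u'$ are in $A$. In an end block there is no other choice. In an interior block, $s$ is adjacent only to $u$ and to its left neighbor, and it cannot have both of its arcs with the latter; the same argument applies to $s'$. So neither external arc is in $A$, and we say that the block points left.

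A site shared by two blocks has one incoming and one outgoing arc, so all blocks point the same way. Declare the variable true if they point right.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{sec:proof1}

\emph{The network.}
Let $q$ be the smallest power of two that is at least $\lambda^{a+\lceil1/\eps\rceil}$, and let $K=\lfloor q^2/\lambda\rfloor$. Read a derived string of length $2K\log_2q$ as a list $y(\sigma)$ of $K$ pairs $(a_i,b_i)\in[q]^2$. A circuit of size $O(Kq)$ computes from $\sigma$ the indicators
\[
\alpha_{i,j}=\mathbb I\{a_i=j\},\qquad \beta_{i,j}=\mathbb I\{b_i=j\},\qquad i\in[K],\ j\in[q].
\]
Let $\Phi$ be the formula with one variable per wire which says that every gate is evaluated correctly. Form the digraph of $\Phi$ together with the extra one-literal clauses $\neg\alpha_{i,j}$ and $\neg\beta_{i,j}$, and denote their sites by $u_{i,j}$ and $v_{i,j}$. Let $t_0$ be the last junction. Add sites $t_1,\dots,t_K$ and all arcs
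\[
t_{i-1}\to u_{i,j}\to v_{i,j'}\to t_i,\qquad i\in[K],\ j,j'\in[q].
\]
Call the arcs $u_{i,j}\to v_{i,j'}$ \emph{special}.

The \emph{skeleton} is the undirected graph obtained by replacing each site $z$ with a path $z^-,z^0,z^+$ and each arc $z\to w$ with an edge $z^+w^-$. It has $\eta=O(Kq)$ nodes. Fix an integer $b\ge(1+\psi_0)/(1-\psi_0)$, and set
\[
\ell=2b\lceil\log_2\eta\rceil,\qquad \Lambda=2\ell+1,\qquad M=3^{7b\Lambda}.
\]
A \emph{bundle} of length $l$ between two nodes consists of $M$ internally disjoint paths with $l$ edges. Replace the edge of each special arc with a bundle of length $\ell$, a single edge, and another bundle of length $\ell$, in series. We call the single edge \emph{exposed}. Replace every other edge of the skeleton with a bundle of length $\Lambda$. Finally, attach $M$ pendant paths with $\Lambda$ edges to each of $g_0^-$ and $t_K^+$. This is $\cG$, and we take
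\[
k=(\eta+1)\Lambda+1.
\]
Both $n$ and $k$ lie between $\lambda$ and $\lambda^{O(1)}$, and $k=O(Kq\log\lambda)\le q^3$. For a list $y=((a_i,b_i))_{i\le K}$, let $E(y)$ be the set of exposed edges of the arcs $u_{i,a_i}\to v_{i,b_i}$. The $Kq^2$ exposed edges are pairwise disjoint.

\medskip\noindent\emph{The paths with $k$ nodes.}
A path in $\cG$ has exactly $\Lambda$ edges between consecutive visits to skeleton nodes, and at most $\Lambda$ edges before the first visit and after the last. A path with $k$ nodes therefore induces a Hamiltonian path of the skeleton. The ends of the latter are $g_0^-$ and $t_K^+$, which have degree one in the skeleton, and it uses both edges at every $z^0$. So it comes from a directed Hamiltonian path on the sites.

By Lemma~\ref{lem:row} the rows carry an assignment. It satisfies $\Phi$, since every clause site is visited, so it is the evaluation of the circuit on some seed $\sigma$. The literal $\neg\alpha_{i,a_i}$ is false, so $u_{i,a_i}$ is entered from $t_{i-1}$. Every other $u_{i,j}$ is then entered from its row, and returns there by Lemma~\ref{lem:row}(a). The site $v_{i,b_i}$ cannot be entered from its row, so it is entered from $u_{i,a_i}$. Hence the path contains $E(y(\sigma))$. Since
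\[
\lambda/\sqrt K\le 2\lambda^{3/2}/q\le q^{-1+3\eps}\le k^{-1/3+\eps},
\]
Lemma~\ref{lem:scan} proves (i).

Conversely, each seed $\sigma$ gives a directed Hamiltonian path. Follow the canonical traversal, omitting the $2K$ sites whose extra clauses are false, and then visit $u_{i,a_i},v_{i,b_i},t_i$ for $i=1,\dots,K$. Choose a branch in each bundle used and a pendant path at each end, uniformly and independently. This defines a prior $\nu_\sigma$ on $\cC$.

\medskip\noindent\emph{Efficient tests.}
Let $\Q_y$ be the distribution under which the two ends of each edge of $E(y)$ have correlation $\psi$, with all other correlations zero. We check the conditions of Lemma~\ref{lem:reduction}.

For (c), let $\omega=(Z_v)$ be white noise and orient the exposed edges. Put $X_v=\psi Z_u+\sqrt{1-\psi^2}Z_v$ if $(u,v)\in E(y)$, and $X_v=Z_v$ otherwise. For fixed $\omega$ each coordinate takes one of two values, whose encodings can be stored in the circuit.

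For (b), the likelihood ratio of one correlated pair has second moment $1/(1-\psi^2)$ under $\P_0$. The likelihood ratio $L$ of the average of the $\Q_y$ therefore satisfies
\[
\E_0L^2=\Big(1+\frac{\psi^2}{(1-\psi^2)q^2}\Big)^K\to1.
\]

For (a), fix $\sigma$ and draw the path from $\nu_\sigma$. Complete each of the two families of pendant paths to a bundle of length $\Lambda+1$ by adding a node, and extend the path and the process to these two nodes. Deleting them afterwards can only decrease total variation. Call the ends of the bundles \emph{hubs}.

Given the values at the hubs, the bundles are independent. In each bundle used, a uniformly chosen branch carries a Gaussian bridge $Y$ of dimension at most $\Lambda$. Let $\rho$ be the conditional density of $Y$ with respect to the standard normal law. The conditional covariance of $Y$ has eigenvalues at least $1/b$, so $\rho(z)\le b^{\Lambda/2}e^{|z|^2/2}$. The unconditional covariance has eigenvalues at most $b$, so $\E e^{|Y|^2/(4b)}\le2^{\Lambda/2}$ and $\P\{|Y|^2>8b\Lambda\}\le e^{-\Lambda}$. Thus $\P\{\rho(Y)>B\}\le e^{-\Lambda}$ for $B=e^{5b\Lambda}$.

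Given the hubs, the total variation distance between the interior of the bundle and white noise is $\frac12\E|M^{-1}\sum_{i\le M}\rho(Z_i)-1|$, where the $Z_i$ are independent standard normal vectors. Split $\rho$ according to whether it exceeds $B$, bound the lower part by its variance, and average over the hubs. The result is at most
\[
\tfrac12\sqrt{B/M}+\P\{\rho(Y)>B\}\le2e^{-\Lambda}.
\]
So all interiors can be replaced by white noise at total cost $O(\eta e^{-\Lambda})=o(1)$.

The hubs on the path form a Gaussian Markov chain. Consecutive hubs have correlation $\psi$ across the edges of $E(y(\sigma))$, and correlation $r\le\psi_0^\ell$ elsewhere. Its relative entropy with respect to the chain in which the latter correlations are set to zero is the sum of the terms $-\frac12\log(1-r^2)$. This is $O(\eta\psi_0^{2\ell})=o(1)$, because $\psi_0\le e^{-2/b}$. Pinsker's inequality gives (a), and (ii) follows. \qed

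\subsection{Proof of Theorem~\ref{thm:bounded}}

With bounded degree, a single large formula would be visible. We split the computation into small cells arranged in a tree. Each cell on the path selects a few of its many children and hands them new seeds. Three things must be arranged: a long path must not profit from entering other children, the extra length used to enforce this must be hidden, and the observations must not reveal the seeds.

\medskip\noindent\emph{Corridors.}
For a graph $A$ with a source and a sink, let $\Ser(A)$ consist of two copies of $A$, with an edge from the sink of the first to the source of the second. Let $\Par(A)$ consist of two copies of $A$, a new source joined to both sources, and a new sink joined to both sinks. Define the \emph{corridors}
\[
C_0=\text{a single edge},\qquad C_{i+1}=\Par(\Par(\Ser(C_i))).
\]
A \emph{route} is a self-avoiding path between the source and the sink, which we call the terminals. All routes of $C_i$ have the same number $\ell_i$ of nodes, with $\ell_0=2$ and $\ell_{i+1}=2\ell_i+4\le4\ell_i$. By induction $C_i$ has at most $\ell_i^3$ nodes. Its terminals have degree at most $2$ and its other nodes have degree at most $3$.

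\begin{lem}\label{lem:corridor}
(a) A self-avoiding path in $C_i$ that starts at a terminal has at most $5\ell_i$ nodes.

(b) If $S,S'$ are independent uniform routes of $C_i$ and $0\le p\le1/100$, then $\E e^{p|S\cap S'|}\le e^{10p}$.
\end{lem}

\begin{proof}
(a) Write $f(A)$ for the largest number of nodes of a path starting at a terminal, and $\ell(A)$ for that of a route. Such a path in $\Ser(A)$ or $\Par(A)$ either stays in the first copy of $A$ that it meets, or crosses that copy and may end in the other. Hence $f(\Ser(A))\le\ell(A)+f(A)$ and $f(\Par(A))\le\ell(A)+2+f(A)$. It follows that $f(C_{i+1})\le2\ell_{i+1}+\ell_i+f(C_i)$, which gives the claim by induction.

(b) Let $z_i=\log\E e^{p|S\cap S'|}$, so that $z_0=2p$. Two routes of $C_{i+1}$ choose the same copy of $\Ser(C_i)$ with probability $1/4$. So, as long as $z_i\le1/10$,
\[
z_{i+1}\le4p+\tfrac14(e^{2z_i}-1)\le4p+\tfrac35z_i .
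\]
Thus $z_i\le10p$ for all $i$.
\end{proof}

\noindent\emph{Masked formulas.}
Consider a circuit of NAND gates in which some output wires are declared public, and let $r=12\lambda+1$. Its \emph{masked formula} has the following variables and constraints, where $\oplus$ is addition modulo $2$.
\begin{itemize}
\item Each wire $x$ has $r$ \emph{shares} $x_1,\dots,x_r$. The value of the wire is their sum.
\item A gate with inputs $x,x'$ and output $z$ has variables $e_{ij}=x_ix'_j$ and the parity constraint $\bigoplus_{i,j}e_{ij}\oplus\bigoplus_iz_i=1$.
\item A public wire $x$ has a \emph{public variable} $\alpha$ and the parity constraint $\alpha\oplus\bigoplus_ix_i=0$.
\item A parity constraint $\xi_1\oplus\dots\oplus\xi_m=\xi$, with $\xi$ a constant, is written using new variables $f_{ij}=f_{ji}$, $i\ne j$, as the system
\begin{equation}\label{eq:flow}
\bigoplus_{j\ne i}f_{ij}=\xi_i\oplus\xi\,\mathbb I\{i=1\},\qquad i\in[m].
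\end{equation}
Each equation is broken into constraints on at most three bits by adding variables for the partial sums of its left-hand side.
\end{itemize}
The complete graph is connected, so \eqref{eq:flow} is solvable exactly when the parity constraint holds. The formula has size $O(r^4)$ times that of the circuit. In every satisfying assignment, the values of the wires are a correct evaluation and the public variables are the public outputs. Conversely, any shares of a correct evaluation can be completed to a satisfying assignment. In the \emph{random completion}, the solutions of the systems \eqref{eq:flow} are chosen uniformly and independently.

\begin{lem}\label{lem:mask}
For any $t<r$ variables of the masked formula there is a set of at most $2t$ shares with the following property. Under the random completion, the conditional law of the $t$ variables given all the shares depends only on these $2t$ shares and on the public variables, and can be sampled from them in polynomial time.
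\end{lem}

\begin{proof}
Assign each listed variable $f_{ij}$, and each listed partial sum, to one equation of \eqref{eq:flow} in which it occurs. In a given system, the set $I$ of equations so obtained is a proper subset of $[m]$, since $m\ge r>t$. Any values of $(f_{ij})_{i\in I,\,j\ne i}$ that satisfy the equations in $I$ extend to a full solution, because the complete graph on $[m]\setminus I$ is connected and the total parity is correct. The number of extensions is always the same. These values are therefore uniform among the solutions of the equations in $I$, and can be sampled from $(\xi_i)_{i\in I}$. Each $\xi_i$, and each remaining listed variable, is a public variable, a share, or a product of two shares.
\end{proof}

\noindent\emph{The network.}
Let $N$ be the smallest power of two that is at least $\lambda^{a+5}$, and let $q=4N$. Let $D=\lceil7/\eps\rceil$ under Assumption A, and $D=\lfloor\lambda^{\delta/2}\rfloor$ under Assumption B. In both cases $4\le D\le\sqrt\lambda$.

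Expand a seed $\sigma$ into a derived string $(\sigma_1,b_1,\dots,\sigma_N,b_N)$, with $\sigma_i\in\{0,1\}^\lambda$ and $b_i\in[q]$. A circuit of size $O(N^2)$ computes the $\sigma_i$ and the indicators $\alpha_{i,b}=\mathbb I\{b_i=b\}$. We take its input and output wires to be all distinct, declare the indicators public, and let $\Phi$ be its masked formula.

The \emph{cells} form a rooted tree. The root has level $D$, and a cell of level $j\ge1$ has $Nq$ children of level $j-1$, indexed by $(i,b)\in[N]\times[q]$. A cell of level $0$, or \emph{leaf}, is a single site, which serves as its first and last junction. A cell of level $j\ge1$ is a copy of the digraph of $\Phi$, with two additions for each child $(i,b)$.
\begin{itemize}
\item The row of $\alpha_{i,b}$ has a call block. Its external arcs go to the first junction of the child and come from the last junction of the child.
\item If $j\ge2$, then for each share $x$ of a bit of $\sigma_i$, and the corresponding input share $x'$ in the child, there are two \emph{interface clauses}
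\[
\neg\alpha_{i,b}\vee\neg x\vee x',\qquad \neg\alpha_{i,b}\vee x\vee\neg x'.
\]
Their sites belong to the parent. The blocks of the literals $x'$ and $\neg x'$ lie in the child.
\end{itemize}
Every site has at most three incoming and three outgoing arcs. A cell of level $j$ has $H_j=O(N^2\lambda^4)\le N^3$ sites.

Set $w_0=T_0=L_0=2$. For $j\ge1$, let $w_j$ be the smallest $\ell_i$ such that
\begin{equation}\label{eq:w}
w_j\ge NqT_{j-1}+2,
\end{equation}
and put
\[
T_j=H_jw_j+NqT_{j-1},\qquad L_j=H_jw_j+NL_{j-1}.
\]
Replace each site $z$ in a cell of level $j$ with a corridor from $z^-$ to $z^+$ whose routes have $w_j$ nodes. Replace each arc $z\to z'$ with an edge $z^+z'^-$. The resulting undirected graph is the \emph{core}.

Let $m$ be the smallest index such that $\ell_m$ is at least the number of nodes of the core. A \emph{tail} is a chain of corridors joined by single edges: first $16$ copies of $C_m$, then $16$ copies of $C_{m-1}$, and so on down to $C_0$. Let $\tau$ be the number of nodes of a path that crosses the whole tail. Join the first node of one tail to the source of the first junction of the root, and the first node of another to the sink of the last junction. This is $\cG$, and we take
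\[
k=2\tau+L_D.
\]
The maximum degree is at most $5$. From $w_j\le20N^2T_{j-1}$ we get $T_j\le N^6T_{j-1}$. The core has at most $T_D^3\le8N^{18D}$ nodes, and each tail has $O(N^{54D})$ nodes. Thus
\begin{equation}\label{eq:size}
N^D\le n\le N^{55D}.
\end{equation}
In particular, $n$ satisfies the size condition of Lemma~\ref{lem:reduction} under either assumption.

A seed $\sigma$ at the root determines the \emph{active} cells. The root is active, and an active cell of positive level expands its seed and activates the children $(i,b_i)$, giving them the seeds $\sigma_i$. Let $y(\sigma)$ list the choices $b_i$ made by all active cells, indexed by the nonempty words of length at most $D$ in the alphabet $[N]$. This is a derived string. Any string $y$ of the same length determines a set of active cells in the same way. The corridor of a leaf is a single edge, and we let $E_\sigma$ be the set of the $K=N^D$ edges of the leaves that are active for $\sigma$.

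\medskip\noindent\emph{The paths with $k$ nodes.}
A path inside a tail that starts at its first node has at most $\tau$ nodes. Indeed, if it ends in a copy of $C_i$ with $i\ge1$, then by Lemma~\ref{lem:corridor}(a) it gains at most $4\ell_i$ nodes there compared with a route, and it misses at least $16\ell_{i-1}\ge4\ell_i$ nodes further on. It gains nothing if $i=0$. An arbitrary path inside a tail has at most $2\tau$ nodes, since one can reach it from the first node and continue along its longer half. The core has at most $\tau$ nodes. Consequently a path $S$ with $k$ nodes has one end in each tail, and at least $L_D$ nodes in the core.

In each corridor of the core, either $S$ follows a route, or it uses no edge of the corridor and no node other than the terminals. Call a cell \emph{complete} if $S$ follows a route in all of its corridors. Let $A$ be the set of arcs whose edges lie on $S$. Since $S$ has no cycle and no end in the core, each row site and clause site of a complete cell has exactly one incoming and one outgoing arc in $A$, and its rows contain no two opposite arcs of $A$. By Lemma~\ref{lem:row}, the rows of a complete cell of positive level carry an assignment that satisfies $\Phi$. In particular, exactly $N$ of its children have $\alpha_{i,b}=1$. We call these children \emph{selected}.

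The path does not visit the subtree of an unselected child of a complete cell. To see this, note first that the two call arcs are unused, by Lemma~\ref{lem:row}(c). By Lemma~\ref{lem:row}(a), each interface site of this child either has both of its arcs of $A$ to the rows of the parent, or has both to the rows of the child. Take the subtree of the child together with the corridors of the interface sites of the second kind. No edge of $S$ leaves this set. As $S$ is connected and visits the rows of the parent, it does not meet the set.

We now show by induction that $S$ has at most $L_j$ nodes in the subtree of any cell of level $j$. This is clear for $j=0$. If $j\ge1$ and the cell is not complete, then by \eqref{eq:w} the number of nodes is at most
\[
T_j-(w_j-2)\le H_jw_j<L_j.
\]
If the cell is complete, the number is at most $H_jw_j+NL_{j-1}=L_j$. Equality requires the cell to be complete and each selected child to attain equality.

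The root attains equality. So the root is complete, as are its selected children, and so on down to level $1$. By Lemma~\ref{lem:row}(b), the interface clauses between these cells are satisfied, so each receives the seed computed by its parent. The selected cells are therefore the active cells for the input $\sigma$ of the root. The two nodes of a selected leaf lie on $S$ and have degree two, so $S$ contains $E_\sigma$. By \eqref{eq:size},
\[
\lambda/\sqrt K\le N^{1-D/2}\le N^{-D/4}\le n^{-1/220},
\]
and Lemma~\ref{lem:scan} proves (i).

\medskip\noindent\emph{The prior.}
Fix $\sigma$. In the active cells, give each wire uniformly random shares with the correct sum. These are independent, except that the input shares of a child equal the corresponding output shares of its parent; we regard such a pair as a single wire. Take independent random completions, and set the variables of inactive cells to $0$. The clauses belonging to active cells are then satisfied, and the interface clauses of an inactive child are satisfied by their first literal.

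Follow the canonical traversal of the root, and traverse each active child recursively when its call block is reached. This visits every site of every active cell once, and no other site. Choose independent uniform routes in all corridors, including those of the tails. We obtain a random path with $k$ nodes, whose law we denote by $\nu_\sigma$. Its set of nodes depends only on $y(\sigma)$ and the routes. The order in which they are visited depends on the shares.

It remains to prove that efficient tests are powerless when
\begin{equation}\label{eq:psi}
\psi\le N^{-7}.
\end{equation}
This gives (ii). Under Assumption A we have $n^{-\eps}\le N^{-\eps D}\le N^{-7}$. Under Assumption B we have $\log n\ge D\ge\lambda^{\delta/2}/2$, so $(\log n)^{-C}\le N^{-7}$ for a constant $C$ depending only on $a$ and $\delta$.

\medskip\noindent\emph{From weak dependence to rare dependence.}
Let $p=N^{-4}$ and let $\varphi$ be the standard normal density. Along the path, $X$ is a Markov chain with transition density $h(x,x')\varphi(x')$. For correlations and for means, respectively,
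\[
h(x,x')=\frac1{\sqrt{1-\psi^2}}\exp\Big(\frac{2\psi xx'-\psi^2(x^2+x'^2)}{2(1-\psi^2)}\Big),
\qquad
h(x,x')=e^{\psi x'-\psi^2/2}.
\]
By \eqref{eq:psi}, $|h-1|\le3N^{-5}$ on $[-N,N]^2$. Let $\tilde h(x,x')=h(x,x')+\kappa(x)$ on this square and $\tilde h=1$ outside it, where $\kappa(x)$ is chosen so that $\int\tilde h(x,x')\varphi(x')\,dx'=1$. Gaussian tail bounds give $\kappa(x)=O(e^{-N^2/3})$. They also show that the chains with kernels $h$ and $\tilde h$ can be coupled to agree along the whole path, except with probability $O(ne^{-N^2/3})=o(1)$. For means, we also make the first variable standard normal, at cost at most $\psi$.

Now $g=(\tilde h-1)/p$ takes values in $[-1,1]$, and $\tilde h=(1-p)+p(1+g)$. So, up to $o(1)$ in total variation, the data can be generated as follows. \emph{Mark} each node of $\cG$ independently with probability $p$. If a marked node $v$ has a predecessor $\pi(v)$ on the path, draw $X_v$ from the density $(1+g(X_{\pi(v)},\cdot))\varphi$. Make all other variables independent standard normal. Given the partial map $\pi$, the density of $X$ with respect to $\P_0$ is
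\begin{equation}\label{eq:Lpi}
L_\pi=\prod_{v\in\operatorname{dom}\pi}\big(1+g(X_{\pi(v)},X_v)\big).
\end{equation}
This is a probability density for every partial map $\pi$ without cycles.

Call the marks \emph{good} if every cell has at most $\lambda$ sites $z$ for which $z^-$ is marked, and $\cG$ has no self-avoiding path of $\lceil\log n\rceil$ marked nodes. They fail to be good with probability at most
\[
n(N^3p)^\lambda+n(5p)^{\log n}=o(1),
\]
by \eqref{eq:size} and $D\le\sqrt\lambda$.

\medskip\noindent\emph{Simulating the data without the seed.}
Fix $\sigma$, the routes, and good marks. The predecessor of a node is determined by the routes, unless the node is the source $z^-$ of a corridor in the core. In that case it is determined by at most three fixed variables. These belong to the cell of $z$ or to an interface clause, and the latter involve only shares and public variables.

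The marks in one cell thus concern at most $3\lambda$ variables. By Lemma~\ref{lem:mask}, these can be sampled from at most $6\lambda$ shares and the public variables. The shares of a given wire are concerned by the marks of at most two active cells, a parent and its child. So at most $12\lambda<r$ shares of each wire are needed in total. Whatever $\sigma$ is, all these shares are independent uniform bits. The public variables can be read from $y(\sigma)$. We have therefore described a polynomial-time procedure that samples $\pi$ exactly, given only $y(\sigma)$, the routes and the marks.

For an arbitrary string $y$, define $\Q_y$ as follows. Draw routes in all corridors, and draw the marks. Let $S(y)$ be the set of nodes on the routes of the tails and of the cells that are active for $y$. If the marks are good, run the procedure on $y$ to get a map $\pi$ that sends marked nodes of $S(y)$ to neighboring nodes. If the marks are not good, or $\pi$ has a cycle, or $\pi$ takes a value outside $S(y)$, replace $\pi$ by the empty map. Then draw $X$ from \eqref{eq:Lpi}.

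When $y=y(\sigma)$, only the first of the three exceptions can occur, so condition (a) of Lemma~\ref{lem:reduction} holds with the prior $\nu_\sigma$. For condition (c), let $\omega$ consist of the routes, the marks, the coins of the procedure, and one uniform variable per node, from which $X_v$ is generated by the quantile transform. For fixed $\omega$, the value of $X_v$ is determined by the chain $v,\pi(v),\pi(\pi(v)),\dots$. This chain has at most $\lceil\log n\rceil$ steps, so there are $n^{O(1)}$ possibilities for it. A circuit can compute $\pi$ and look up the encoding of $X_v$ in a table.

\medskip\noindent\emph{Uniform choices cannot be detected.}
It remains to check condition (b). Let $L$ be the likelihood ratio of the average of the $\Q_y$. Let $(S,\pi)$ and $(S',\pi')$ come from two independent runs of the construction, each with a uniform $y$. Then $\E_0L^2$ is the expectation of $\E_0[L_\pi L_{\pi'}]$.

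The function $L_\pi$ involves only coordinates in $S$. In $L_{\pi'}$, bound by $2$ each factor whose index $v$ lies in $S$. Integrate out the variables $X_v$ of the remaining factors, treating each $v$ before $\pi'(v)$. Each of these factors integrates to $1$, and $\E_0L_\pi=1$. So $\E_0[L_\pi L_{\pi'}]\le2^J$, where $J$ is the number of nodes of $S\cap S'$ that are marked in the second run. The marks are independent of $(S,S')$, and hence
\begin{equation}\label{eq:second}
\E_0L^2\le\E(1+p)^{|S\cap S'|}\le\E e^{p|S\cap S'|}.
\end{equation}

Consider a cell of level $j$, and condition on its being active in both runs. Let $\zeta_j=\log\E e^{pV}$, where $V$ is the number of nodes of $S\cap S'$ in its subtree. Then $\zeta_0=2p$. For each $i\in[N]$, independently, the two runs activate the same child with probability $1/q$. By Lemma~\ref{lem:corridor}(b), as long as $\zeta_{j-1}\le1$,
\[
\zeta_j\le10pH_j+N\log\Big(1+\frac{e^{\zeta_{j-1}}-1}{4N}\Big)\le\frac{10}N+\frac{\zeta_{j-1}}2 .
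\]
So $\zeta_j\le20/N$ at every level. The tails contain $O(D\log N)$ corridors, each of which contributes at most $10p$ to the logarithm of the right-hand side of \eqref{eq:second}. It follows that $\E_0L^2\to1$, which gives (b). Lemma~\ref{lem:reduction} now proves (ii). \qed

\begin{thebibliography}{99}

\bibitem[Arias-Castro et~al.(2008)]{maze}
Arias-Castro, E., E.~J. Cand\`es, H.~Helgason, and O.~Zeitouni (2008).
Searching for a trail of evidence in a maze.
\emph{Ann. Statist.} 36, 1726--1757.

\bibitem[Arias-Castro and Grimmett(2013)]{AG}
Arias-Castro, E. and G.~R. Grimmett (2013).
Cluster detection in networks using percolation.
\emph{Bernoulli} 19, 676--719.

\bibitem[Arias-Castro, Lugosi and Verzelen(2015)]{ALV}
Arias-Castro, E., G.~Lugosi, and N.~Verzelen (2015).
Detecting a path of correlations in a network.
arXiv:1511.01009.

\bibitem[Berthet and Rigollet(2013)]{BR}
Berthet, Q. and P.~Rigollet (2013).
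Complexity theoretic lower bounds for sparse principal component detection.
In \emph{Conference on Learning Theory}.

\bibitem[Chatterjee and Zeitouni(2018)]{CZ}
Chatterjee, S. and O.~Zeitouni (2018).
Thresholds for detecting an anomalous path from noisy environments.
\emph{Ann. Appl. Probab.} 28. arXiv:1704.05991.

\bibitem[Choi et~al.(2026)]{CPR}
Choi, I., P.~Patil, and A.~Rinaldo (2026).
On statistical-computational gaps in graph combinatorial testing problems.
arXiv:2610.41995.

\bibitem[Decatur et~al.(1999)]{DGR}
Decatur, S.~E., O.~Goldreich, and D.~Ron (1999).
Computational sample complexity.
\emph{SIAM J. Comput.} 29, 854--879.

\bibitem[Degwekar et~al.(2019)]{DNV}
Degwekar, A., P.~Nakkiran, and V.~Vaikuntanathan (2019).
Computational limitations in robust classification and win-win results.
In \emph{Conference on Learning Theory}.

\bibitem[Derrida and Griffiths(1989)]{DG}
Derrida, B. and R.~B. Griffiths (1989).
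Directed polymers on disordered hierarchical lattices.
\emph{Europhys. Lett.} 8, 111--116.

\bibitem[Duc et~al.(2014)]{DDF}
Duc, A., S.~Dziembowski, and S.~Faust (2014).
Unifying leakage models: from probing attacks to noisy leakage.
In \emph{EUROCRYPT}.

\bibitem[Goldreich(1990)]{Goldreich}
Goldreich, O. (1990).
A note on computational indistinguishability.
\emph{Inform. Process. Lett.} 34, 277--281.

\bibitem[Goldreich et~al.(1986)]{GGM}
Goldreich, O., S.~Goldwasser, and S.~Micali (1986).
How to construct random functions.
\emph{J. ACM} 33, 792--807.

\bibitem[H{\aa}stad et~al.(1999)]{HILL}
H{\aa}stad, J., R.~Impagliazzo, L.~A. Levin, and M.~Luby (1999).
A pseudorandom generator from any one-way function.
\emph{SIAM J. Comput.} 28, 1364--1396.

\bibitem[Ishai et~al.(2003)]{ISW}
Ishai, Y., A.~Sahai, and D.~Wagner (2003).
Private circuits: securing hardware against probing attacks.
In \emph{CRYPTO}.

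\bibitem[Ma and Wu(2015)]{MW}
Ma, Z. and Y.~Wu (2015).
Computational barriers in minimax submatrix detection.
\emph{Ann. Statist.} 43, 1089--1116.

\bibitem[Qian and Saligrama(2014)]{QS}
Qian, J. and V.~Saligrama (2014).
Efficient minimax signal detection on graphs.
In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Sharpnack et~al.(2013)]{SRS}
Sharpnack, J., A.~Rinaldo, and A.~Singh (2013).
Changepoint detection over graphs with the spectral scan statistic.
In \emph{Artificial Intelligence and Statistics}.

\bibitem[Sipser(2013)]{Sipser}
Sipser, M. (2013).
\emph{Introduction to the Theory of Computation} (3rd ed.). Cengage.

\end{thebibliography}

\end{document}
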